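\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb F_2}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{The Cost of Positive Elements in Many-Port RC Reduction at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resistor-capacitor (RC) networks with many ports are usually reduced before post-layout simulation. Moment matching methods such as \textbf{TurboMOR} and \textbf{SMP-RCR} give accurate models whose order is a small multiple of the number $p$ of ports, but these models may contain negative elements. Aggregation methods such as \textbf{AMOR} keep all elements positive, but have no comparable guarantee. In this paper, we prove that no method can have both advantages on all networks. Fix a frequency band. For every sufficiently small tolerance $\eps$ and every $p\ge\eps^{-3}$, we construct a $p$-port RC network with $p^{\Omega(1/\eps)}$ internal nodes that cannot be compressed. Any network of positive resistors and capacitors, of any topology, with relative error at most $\eps$ on the band has at least $99\%$ as many internal nodes. The same network has an exact passive model of order at most $2p$. We also give an aggregation algorithm for networks whose capacitors are grounded. In the same range of $p$ and $\eps$, it uses $p^{O(1/\eps^3)}$ nodes. If the nodal time constants are bounded below by a fixed constant, it uses $p^{O(1/\eps)}$ nodes, which matches the lower bound up to the constant in the exponent.
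\end{abstract}

\section{Introduction}

Parasitic extraction produces RC networks with a very large number of internal nodes, connected to the nonlinear devices through many ports. RC reduction replaces such a network by a smaller one with nearly the same port behavior. Ideally, the result is accurate, its size grows slowly with the number $p$ of ports, and it is again a network of positive resistors and capacitors.

For networks of resistors alone, all three goals can be met. Eliminating the internal nodes keeps the conductances positive \cite{Kron}, and spectral sparsification then leaves $O(p/\eps^2)$ resistors at relative error $\eps$ \cite{BSS}. Up to logarithmic factors, such a model can also be computed in linear time for fixed $\eps$ \cite{DKPRS}.

When capacitors are present, one family of methods relies on moment matching. It includes \textbf{PRIMA} \cite{PRIMA}, the elimination method \textbf{SIP} \cite{SIP}, \textbf{TurboMOR} \cite{TurboMOR}, and the multipoint methods \textbf{SMP-RCR} of Yin \emph{et al.} \cite{SMP} and \textbf{FlexRC} \cite{FlexRC}. Without sparsity control, the order is at most $p$ times the number of expansion steps. However, the congruence transformations do not preserve the signs of the matrix entries, so the reduced netlist may contain negative elements.

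A second family merges nodes. It includes \textbf{AMOR} \cite{AMOR} and the graph coarsening of Leiter and Zelazo \cite{LZ}. These methods keep every element positive. Yin \emph{et al.} \cite{SMP} point out that aggregation lacks the accuracy guarantee of elimination, and \cite{LZ} reports a large accuracy gap between coarsening and balanced truncation on a thermal network. This raises the question of whether a better algorithm could close the gap. Does every RC network have a positive model with error $\eps$ and size $f(\eps)\,p$, or at least $f(\eps)\,p^{a}$ for a fixed $a$?

The closest lower bounds that we know of concern other settings. An \emph{exact} positive realization of a scalar transfer function can be much larger than its McMillan degree \cite{BF,CJM}, and exact RLC realizations can need extra storage elements \cite{Hughes}. An approximation lower bound is known for three-terminal networks of \emph{nonlinear} resistors \cite{PowerLaw}. None of these addresses growth in $p$ at a fixed tolerance.

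In this article, we answer the question in the negative. On any fixed band, for small $\eps$ and $p\ge\eps^{-3}$, we 1) construct networks that have exact passive models of order at most $2p$, while every positive model with error $\eps$ has $p^{\Omega(1/\eps)}$ nodes; 2) prove a rigidity theorem that recovers the internal structure of these networks from any such model, even one with floating capacitors and an unrelated topology; and 3) give an aggregation algorithm showing that the exponent $\Theta(1/\eps)$ is sharp for networks with grounded capacitors and nodal time constants bounded below. In the construction, the internal nodes are indexed by the codewords of a locally testable code \cite{DELLM,PK}, and the ports observe only the local tests.

Section~\ref{sec:pre} fixes the notation and states the two results that we import. Section~\ref{sec:lower} builds the networks and gives the lower bound. Section~\ref{sec:upper} describes the algorithm. Section~\ref{sec:compare} compares the bounds, and Section~\ref{sec:end} concludes. The appendices contain the detailed proofs.

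\section{Preliminaries}\label{sec:pre}

This section defines the classes of models and the error measure, and then recalls two facts from combinatorics.

\subsection{RC Reduction and Positive Networks}

Let $P$ be a set of $p$ ports and $V$ a finite set of internal nodes. A \emph{passive model} is a pair of real symmetric nonnegative definite matrices $G,C$ indexed by $P\cup V$, with $G+C$ positive definite. Its order is $p+|V|$. For $s\notin(-\infty,0]$, its transfer function and admittance matrix are
\[
H(s)=B^\top(G+sC)^{-1}B,\qquad Y(s)=H(s)^{-1},\qquad B=\begin{bmatrix}I_p\\0\end{bmatrix}.
\]
We write $A_I(s)$ for the $V\times V$ block of $G+sC$. Then $Y(s)$ is the Schur complement obtained by eliminating this block.

A passive model is a \emph{positive network} if the quadratic forms of $G$ and $C$ are
\[
\cG(\psi)=\sum_{\{v,v'\}}g_{vv'}|\psi(v)-\psi(v')|^2,\qquad
\cC(\psi)=\sum_{\{v,v'\}}c_{vv'}|\psi(v)-\psi(v')|^2
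\]
with $g_{vv'},c_{vv'}\ge0$. The sums run over all pairs of nodes, including the ground, where $\psi$ is zero. We use the same letters for the bilinear forms, and we allow $\psi$ to be vector valued, with $|\cdot|$ the Euclidean norm.

A positive network is \emph{grounded} if every capacitor has one end at the ground. The \emph{rate} of an internal node $v$ is its inverse time constant $G_{vv}/C_{vv}$, which is infinite if $C_{vv}=0$.

As in \cite{SMP}, the error of a model with transfer function $\widehat H$ is
\[
E(s)=\frac{\|H(s)-\widehat H(s)\|_2}{\|H(s)\|_2}.
\]
A \emph{band} $\cB$ is a set $[\omega_0,\omega_1]$ or $\jmath[\omega_0,\omega_1]$, where $0<\omega_0<\omega_1<\infty$. The two choices correspond to the errors $E_R$ and $E_C$ of \cite{SMP}. A \emph{positive $\eps$-model} is a positive network with the same ports and with $E(s)\le\eps$ for all $s\in\cB$. It need not be grounded, and it need not be derived from the original by projection.

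\subsection{Codes and Expanders}

Write $[n]=\{1,\dots,n\}$.

\begin{fact}[Dinur, Evra, Livne, Lubotzky and Mozes \cite{DELLM}]\label{fact:code}
There are constants $q\in\mathbb N$ and $\Delta,\kappa\in(0,1)$, and an infinite family of linear codes in $\F^n$ whose consecutive lengths $n$ have bounded ratio, with the following properties.
\begin{itemize}
\item The dimension is $r\ge n/2$, and every nonzero codeword has weight at least $\Delta n$.
\item There are $t\le n$ sets $\cI_1,\dots,\cI_t$, each of size at most $q$, that cover $[n]$. If a word has Hamming distance $\delta n$ from the code, then for at least $\kappa\delta t$ indices $i$, it agrees with no codeword on $\cI_i$.
\end{itemize}
\end{fact}

This is \cite[Theorem~1.1]{DELLM} at rate $1/2$, together with two features of the construction given there. The tester reads the squares at a uniformly random vertex of a square complex, and the lengths are a fixed multiple of $|\mathrm{PSL}_2(Q^i)|$ for a fixed prime power $Q$. Codes of this kind were found independently in \cite{PK}. After discarding finitely many codes, we have $r\ge q$ and $t\ge2$.

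\begin{fact}[\cite{Bollobas,HLW}]\label{fact:exp}
There is $\lambda_0\in(0,1]$ such that, on every even number of vertices greater than two, some simple $3$-regular graph has second smallest Laplacian eigenvalue at least $\lambda_0$.
\end{fact}

We regard $q,\Delta,\kappa,\lambda_0$ as absolute constants.

\section{Incompressible Many-Port RC Networks}\label{sec:lower}

In the networks built here, the ports form $t$ layers, and each internal node is joined to one port in every layer. We call these $t$ ports the \emph{labels} of the node. A layer accounts for a fraction $1/t$ of the conductance from the node to the ports. Hence an error well below $1/t$ still reveals how the labels in one layer move and how those in two layers are correlated. The code turns this local information into global information, as in the theory of probabilistically checkable proofs.

We describe the internal graph first, then the ports, and then the lower bound.

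\subsection{The Internal Graph}

Take a code from Fact~\ref{fact:code}, and choose $\gamma_1,\dots,\gamma_n\in\F^r$ so that its codewords are $(\gamma_a^\top x)_{a\in[n]}$ for $x\in\F^r$. Let $d\ge1$, and let $\Gamma$ be a graph from Fact~\ref{fact:exp} on the set $[n]\times\F^d$. Put
\[
\Omega=\{0,1\}\times[n]\times\F^d,\qquad Z=\Omega\times\F^{r\times d}.
\]
For $z=(\xi,X)\in Z$, we call $\xi$ the \emph{pointer} of $z$. The edges on $Z$ are
\begin{equation}\label{edges}
\begin{aligned}
(\sigma,a,u,X)&\sim(\sigma,a',u',X)\quad\text{if }(a,u)\sim(a',u')\text{ in }\Gamma,\\
(\sigma,a,u,X)&\sim(1-\sigma,a,u,X+\gamma_au^\top).
\end{aligned}
\end{equation}
This is a variant of the replacement product \cite{RVW}, applied to a Cayley graph defined by a code \cite{AR}. The graph is $4$-regular, so its Laplacian $L$ has norm at most $8$. Let $N[z]$ consist of $z$ and its neighbors. The five elements of $N[z]$ have distinct pointers.

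\begin{lemma}\label{lem:gap}
The second smallest eigenvalue of $L$ is at least $\lambda_1=\lambda_0\Delta/4$.
\end{lemma}

Say that $M\in\F^{n\times d}$, with rows $M_a$, \emph{passes test $i$} if some $X\in\F^{r\times d}$ satisfies $M_a=\gamma_a^\top X$ for all $a\in\cI_i$.

\begin{lemma}\label{lem:decode}
If $M$ fails a fraction $\delta$ of the tests, then some $X$ satisfies $M_a=\gamma_a^\top X$ for all but a fraction at most $3\delta/(\kappa\Delta)$ of the indices $a$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:graph}.

For $\Pi\in\F^{h\times r}$, define $\phi_\Pi(\xi,X)=(\xi,\Pi X)$. The rules \eqref{edges}, with $\Pi\gamma_a$ in place of $\gamma_a$, define a $4$-regular graph on $\Omega\times\F^{h\times d}$. Its Laplacian $L_\Pi$ satisfies
\begin{equation}\label{cover}
L(x\circ\phi_\Pi)=(L_\Pi x)\circ\phi_\Pi\quad\text{for every function }x.
\end{equation}

\subsection{Attaching the Ports}

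For $i\in[t]$, choose $\Pi_i\in\F^{q\times r}$ of rank $q$ whose row space contains $\gamma_a^\top$ for every $a\in\cI_i$. The \emph{layer} $P_i$ is a separate copy of $\Omega\times\F^{q\times d}$, and $\phi_i=\phi_{\Pi_i}$ maps $Z$ onto $P_i$ with fibers of equal size. The layer size and the number of ports are
\[
\ell=2n\,2^{(q+1)d},\qquad p_0=t\ell.
\]
Let $0<\eta\le1/4$. The \emph{code network} has ports $P=P_1\cup\dots\cup P_t$, internal nodes $Z$, and the following elements:
\begin{itemize}
\item a capacitance $1/|Z|$ from each $z\in Z$ to the ground;
\item a conductance $\eta/|Z|$ on each edge \eqref{edges};
\item a conductance $1/(t|Z|)$ from $z$ to $\phi_i(z)$, for all $z$ and $i$;
\item a conductance $1/p_0$ from each port to the ground.
\end{itemize}
It is grounded, and all its rates equal $1+4\eta\le2$.

Give $Z$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle_Z$. For $x\in\R^P$, put $(\Phi x)(z)=\sum_i x(\phi_i(z))$. If $x$ is supported on $h$ layers, then
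\begin{equation}\label{Phi}
\|\Phi x\|_Z^2\le h|x|^2/\ell .
\end{equation}
By Kirchhoff's current law, the port voltages $x$ produce the internal voltages
\begin{equation}\label{internal}
t^{-1}(1+s+\eta L)^{-1}\Phi x .
\end{equation}
Therefore
\begin{equation}\label{YW}
t^2Y(s)=\frac{2t}{\ell}I-W(s),\qquad
x^\top W(s)x'=\langle\Phi x,(1+s+\eta L)^{-1}\Phi x'\rangle_Z .
\end{equation}
For $\operatorname{Re}s\ge0$, \eqref{Phi} gives $\|W(s)\|_2\le t/\ell$, and so
\begin{equation}\label{cond}
\|Y(s)\|_2\le3/p_0,\qquad\|H(s)\|_2\le p_0 .
\end{equation}

\subsection{Lower Bound Analysis}

Our main result is the following theorem.

\begin{theorem}\label{thm:lower}
For every band $\cB$ there is $c_0>0$ with the following property. If $0<\eps\le c_0$ and $p\ge\eps^{-3}$, then there is a grounded network with $p$ ports, rates at most $2$, and $N\ge p^{c_0/\eps}$ internal nodes such that
\begin{enumerate}
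\item[(a)] every positive $\eps$-model of it has at least $0.99N$ internal nodes;
\item[(b)] a passive model of order at most $2p$ has exactly the same transfer function.
\end{enumerate}
\end{theorem}

The proof has an analytic part and a combinatorial part. The analytic part assigns labels to the nodes of an arbitrary positive model.

A \emph{reading} of layer $i$ is a map $\rho$ from $P_i$ to a finite set $\Sigma$. For any map $\chi$ with values in $\Sigma$, let $e_\chi$ be the function whose value at $v$ is the coordinate vector $e_{\chi(v)}\in\R^\Sigma$. Operators such as $L$ act on each component of this function, whereas a matrix $R\in\R^{\Sigma\times\Sigma}$ acts on its values.

\begin{theorem}\label{thm:rigid}
For every band $\cB$ and every $\theta>0$ there is $\delta_0\in(0,1]$, independent of the code network, with the following property. Suppose that a positive network with ports $P$ and internal nodes $\widehat V$ satisfies
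\[
\|\widehat Y(s)-Y(s)\|_2\le\frac{\delta_0}{t^2\ell}\qquad(s\in\cB).
\]
Then there are maps $\hat\phi_i:\widehat V\to P_i$, a probability measure $m$ on $\widehat V$, and a self-adjoint operator $T$ on $L^2(m)$, with nonnegative entries and norm at most one, such that the following hold.
\begin{enumerate}
\item[(i)] If readings $\rho,\rho'$ of layers $i,i'$ satisfy $\rho\phi_i=\rho'\phi_{i'}$, then $m\{\rho\hat\phi_i\ne\rho'\hat\phi_{i'}\}\le\theta$.
\item[(ii)] If a reading $\rho$ of layer $i$ and a matrix $R$ with $\|R\|_2\le1$ satisfy $(2+\eta L)^{-1}e_{\rho\phi_i}=Re_{\rho\phi_i}$, then
\[
\|Te_{\rho\hat\phi_i}-Re_{\rho\hat\phi_i}\|_{L^2(m)}\le\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The capacitances of the model cannot serve as $m$, since they may be floating or split into series pieces. We obtain $m$ instead from the pointwise minimum of the voltages induced by two different layers. The labels are the ports with the largest influence on a node, and $T$ is a rescaling of $A_I(1)^{-1}$. Appendix~\ref{app:rigid} gives the full argument.
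\end{proof}

The combinatorial part counts the nodes.

\begin{lemma}\label{lem:count}
There is an absolute constant $\eta\in(0,1/4]$ such that, for code networks with this $\eta$, the conclusion of Theorem~\ref{thm:rigid} with $\theta=\eta^4$ implies $|\widehat V|\ge0.99|Z|$.
\end{lemma}

\begin{proof}
Property (i) lets us decode each node of $\widehat V$ to an element of $Z$. By (ii), the decoded elements have a distribution that is nearly constant along the edges of $Z$. Expansion then forces this distribution to cover almost all of $Z$. The estimates are in Appendix~\ref{app:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eta$ from Lemma~\ref{lem:count}, and take $\delta_0$ from Theorem~\ref{thm:rigid} with $\theta=\eta^4$. Let $n$ be the largest code length with $n\le\delta_0/(18\eps)$, and let
\[
d=\left\lfloor\frac{\log_2p}{3(q+1)}\right\rfloor .
\]
If $c_0\le1/6$ is small enough, then $n$ exists and $d\ge1$. The lengths have bounded ratio, so $n$ is at least a constant multiple of $\delta_0/\eps$. After decreasing $c_0$ if necessary, we have
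\[
p_0\le2n^22^{(q+1)d}\le\eps^{-2}p^{1/3}\le p,\qquad
N=|Z|\ge2^{rd}\ge p^{\,n/(12(q+1))}\ge p^{c_0/\eps}.
\]
Add $p-p_0$ further ports, each connected only to the ground by a conductance $1/p_0$. The bounds \eqref{cond} still hold.

(a) For a positive $\eps$-model and $s\in\cB$, we have $\|\widehat H-H\|_2\le\eps p_0$. Thus $\|Y(\widehat H-H)\|_2\le1/2$, which gives $\|\widehat Y\|_2\le6/p_0$. It follows that
\[
\|\widehat Y-Y\|_2=\|\widehat Y(H-\widehat H)Y\|_2\le\frac{18\eps}{t\ell}\le\frac{\delta_0}{t^2\ell}.
\]
Short the added ports to the ground. This preserves positivity and replaces $Y$ and $\widehat Y$ by principal submatrices. Theorem~\ref{thm:rigid} and Lemma~\ref{lem:count} now give (a).

(b) By \eqref{cover}, $\ran\Phi$ is invariant under $L$. It therefore contains the internal voltages \eqref{internal} for every $s>0$. Projection onto $\R^p\oplus\ran\Phi$ is then exact. It is passive, keeps the ports, and has order at most $2p$.
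\end{proof}

The model in (b) is the one that two-point \textbf{SMP-RCR} \cite{SMP} computes when it uses exact ranks and no sparsity control. Indeed, the coupling block left by the first elimination has range $\ran\Phi$, and the second elimination retains $A_I(s_2)^{-1}\ran\Phi=\ran\Phi$.

\section{Aggregation Algorithm}\label{sec:upper}

This section shows that, for grounded networks, polynomial size is attainable at each fixed tolerance. Every internal node is described by the outcomes of $k$ random walks, and nodes with the same description are merged. This is an application of Maurey's empirical method \cite{Pisier}. Algorithm~1 uses the exact distribution of the outcomes, so it is deterministic.

\begin{center}
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Algorithm 1 Split and Merge}\\
\hline
\textbf{Input} A grounded network with rates at most $\Lambda$, and integers $k$ and $D$.\\
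1: Define a walk that moves from an internal node $v$ to another node $v'$, possibly a port or the ground, with probability $g_{vv'}/(\Lambda C_{vv})$. Otherwise it stays at $v$. It stops when it leaves $V$;\\
2: The \emph{outcome} of a walk is $(\tau,j)$ if it stops at port $j$ after $\tau\le D$ steps. All other walks have the outcome ``blank'';\\
3: For $v\in V$, let $\pi_v$ be the distribution of the list $\alpha$ of outcomes of $k$ independent walks from $v$;\\
4: Replace $v$ by one copy $(v,\alpha)$ for each $\alpha$ with $\pi_v(\alpha)>0$;\\
5: Give $(v,\alpha)$ the branches of $v$ to the ports and to the ground, with admittances multiplied by $\pi_v(\alpha)$;\\
6: For internal nodes $v\ne v'$, join $(v,\alpha)$ to $(v',\alpha')$ by the conductance $g_{vv'}\pi_v(\alpha)\pi_{v'}(\alpha')$;\\
7: Merge all copies that carry the same list $\alpha$;\\
\textbf{Output} A grounded network with at most $(pD+1)^k$ internal nodes.\\
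\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:upper}
Consider a grounded network with $p$ ports, and let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that its rates are at most $\Lambda$. For $\omega_0>0$, put
\[
K=1+\Lambda/\omega_0,\qquad k=\lceil24K^2/\eps\rceil,\qquad D=\lceil K^2\ln k\rceil .
\]
Then the output of Algorithm~1 satisfies $E(s)\le\eps$ whenever $\operatorname{Re}s\ge0$ and $|s|\ge\omega_0$.
\item[(b)] With no assumption on its rates, the network has a positive $\eps$-model on any band $\cB$ with at most $(p/\eps)^{c_1/\eps^3}$ internal nodes. Here $c_1$ depends only on $\omega_1/\omega_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Splitting preserves $H$, and merging is a projection. The voltage at a node is an expectation over walks, which $k$ samples estimate with mean square error of order $1/k$. The error in $H$ is quadratic in the voltage error, and this gives (a). For (b), we first put a small resistor in series with each internal capacitor. See Appendix~\ref{app:upper} for the computations.
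\end{proof}

\section{Comparison of Model Sizes}\label{sec:compare}

The two bounds determine how the size of positive models grows with the number of ports.

\begin{corollary}\label{cor}
Fix a band and $\Lambda>0$. Let $\eps$ be sufficiently small and $p\ge\eps^{-3}$. Over grounded networks with $p$ ports and rates at most $\Lambda$, the worst-case number of internal nodes in a smallest positive $\eps$-model is $p^{\Theta(1/\eps)}$. Over all grounded networks with $p$ ports, it lies between $p^{\Omega(1/\eps)}$ and $p^{O(1/\eps^3)}$. In neither case is it bounded by $f(\eps)\,p^a$, for any function $f$ and any constant $a$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to the band $(2/\Lambda)\cB$, and multiply all capacitances by $2/\Lambda$. This gives the lower bounds. The upper bounds follow from Theorem~\ref{thm:upper}, since $1/\eps\le p$. For the last claim, fix a small $\eps$ with $c_0/\eps>a$ and let $p\to\infty$.
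\end{proof}

Table~\ref{tab} collects the results. They are worst-case statements. The constant $c_0$ comes from a compactness argument, and we have not estimated it. The ports of the code networks have large degree, so the lower bound does not exclude small positive models for special layouts. We prove no upper bound for original networks that contain floating capacitors.

\begin{table}[h]
\centering
\caption{Worst-Case Model Size on a Fixed Band, for Small $\eps$ and $p\ge\eps^{-3}$}\label{tab}
\begin{tabular}{lll}
\hline
Original network & Model & Size\\
\hline
Resistors only \cite{Kron,BSS} & positive & $O(p/\eps^2)$ resistors\\
Networks of Theorem~\ref{thm:lower} & passive and exact & at most $2p$ nodes\\
Grounded, bounded rates & positive & $p^{\Theta(1/\eps)}$ nodes\\
Grounded & positive & between $p^{\Omega(1/\eps)}$ and $p^{O(1/\eps^3)}$ nodes\\
\hline
\end{tabular}
\end{table}

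\section{Conclusion}\label{sec:end}

Negative elements cannot be avoided in general if a many-port RC model is to be both small and accurate. At a fixed tolerance, requiring positive elements can raise the order from $2p$ to $p^{\Omega(1/\eps)}$. For grounded networks with bounded rates, splitting and merging nodes attains this exponent up to a constant factor. The exact exponent without a bound on the rates, and an upper bound with floating capacitors, are not settled here.

\appendices

\section{Details of the Internal Graph and the Code}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The Fourier transform in $X$ splits $L$ into blocks indexed by $\Psi\in\F^{r\times d}$. Each block acts on pairs $(f_0,f_1)$ of functions on $[n]\times\F^d$. With respect to the uniform probability measure on this set, its quadratic form is
\[
Q=\langle f_0,L_\Gamma f_0\rangle+\langle f_1,L_\Gamma f_1\rangle+\|f_0-\varsigma f_1\|^2,
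\qquad\varsigma(a,u)=(-1)^{\gamma_a^\top\Psi u},
\]
where $L_\Gamma$ is the Laplacian of $\Gamma$. Let $\alpha_\sigma$ be the mean of $f_\sigma$. Fact~\ref{fact:exp} gives
\[
\|f_0-\alpha_0\|^2+\|f_1-\alpha_1\|^2+\|f_0-\varsigma f_1\|^2\le Q/\lambda_0,
\]
and hence $\|\alpha_0-\varsigma\alpha_1\|^2\le3Q/\lambda_0$.

If $\Psi\ne0$, the mean of $\varsigma$ is the fraction of $a$ with $\gamma_a^\top\Psi=0$, which lies in $[0,1-\Delta]$. Thus $\|\alpha_0-\varsigma\alpha_1\|^2\ge\Delta(\alpha_0^2+\alpha_1^2)$. If $\Psi=0$ and $(f_0,f_1)$ is orthogonal to the constants, then $\alpha_1=-\alpha_0$, and the same inequality holds. In both cases, $\|f_0\|^2+\|f_1\|^2\le4Q/(\lambda_0\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We may assume $3\delta<\kappa\Delta$. For $u\in\F^d$, the word $Mu$ agrees with a codeword on $\cI_i$ whenever $M$ passes test $i$. By Fact~\ref{fact:code}, $Mu$ is a codeword plus an error $e(u)$ of weight at most $\delta n/\kappa$. The sum $e(u)+e(u')+e(u+u')$ is a codeword of weight less than $\Delta n$, so it is zero. Hence $e(u)=M'u$ for some matrix $M'$, and the columns of $M-M'$ are codewords. A nonzero row of $M'$ contributes to the weight of $e(u)$ for half of all $u$. Averaging over $u$ shows that $M'$ has at most $2\delta n/\kappa$ nonzero rows.
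\end{proof}

\section{Proof of Rigidity}\label{app:rigid}

We prove Theorem~\ref{thm:rigid}. Let $S\ge2$ be a large real frequency, to be chosen at the end in terms of $\theta$. All constants in $O(\cdot)$ are absolute.

\subsection{From the Band to Energies}

In a positive network, put $\cA_s=\cG+s\cC$ for $s>0$. Call a function \emph{interior} if it vanishes on the ports. Let $U_sx$ be the voltage that equals $x$ on the ports and satisfies $\cA_s(U_sx,\psi)=0$ for all interior $\psi$. The matrix $A_I(s)$ is positive definite with nonpositive off-diagonal entries. Therefore $A_I(s)^{-1}$ and $U_s$ have nonnegative entries. From the definition of $U_s$, we get the identities behind the Loewner framework \cite{MA}:
\begin{equation}\label{loewner}
\cA_s(U_sx,U_{s'}x')=x^\top Y(s)x',\qquad
\cC(U_sx,U_{s'}x')=x^\top\frac{Y(s)-Y(s')}{s-s'}\,x'.
\end{equation}
For $s=s'$, the quotient is the derivative.

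Write each voltage as $U_1x+\psi$ with $\psi$ interior, and eliminate $\psi$. The Woodbury identity gives
\begin{equation}\label{rep}
Y(s)=Y(1)+(s-1)\,U_1^\top C^{1/2}\bigl(I+(s-1)\Theta\bigr)^{-1}C^{1/2}U_1,
\end{equation}
where $\Theta=C^{1/2}\operatorname{diag}(0,A_I(1)^{-1})\,C^{1/2}$ has its eigenvalues in $[0,1]$.

Define $\widehat W$ from $\widehat Y$ by the first equation in \eqref{YW}. Let $x$ be real and supported on at most two layers, with $|x|^2=\ell$. By \eqref{rep}, both $-x^\top W(s)x$ and $-x^\top\widehat W(s)x$ have the form
\begin{equation}\label{pick}
F(s)=F(1)+\int_{[0,1]}\frac{s-1}{1+(s-1)\tau}\,d\nu(\tau),\qquad F(1)\in\R,\quad\nu\ge0 .
\end{equation}
On $\cB$, the first is bounded by $2$ because of \eqref{Phi}, and the two differ by at most $\delta_0\le1$.

The functions \eqref{pick} that are bounded by $3$ on $\cB$ form a locally bounded family on $\mathbb C\setminus(-\infty,0]$. To see this, use
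\[
\frac{F(s)-F(s')}{s-s'}=\int\frac{d\nu(\tau)}{(1+(s-1)\tau)(1+(s'-1)\tau)}
\]
with $(s,s')=(\omega_1,\omega_0)$ for a real band, and with $(s,s')=(\jmath\omega_0,-\jmath\omega_0)$ for an imaginary band. The denominator is positive and bounded, and $F(\bar s)=\overline{F(s)}$. This bounds the mass of $\nu$, and then $|F(1)|$, in terms of $\cB$.

By Montel's theorem and the identity theorem, a sequence of differences of such functions that tends to zero on $\cB$ tends to zero locally uniformly, together with its derivatives. We may therefore choose $\delta_0=\delta_0(\cB,S)$ so that our two functions, and their derivatives, differ by at most $S^{-4}$ on $[1,S]$. Polarization then gives
\begin{equation}\label{close}
\Bigl|x^\top\frac{d^h}{ds^h}(\widehat W-W)(s)\,x'\Bigr|\le S^{-4}\,\frac{|x||x'|}{\ell}
\qquad(h=0,1,\ \ 1\le s\le S)
\end{equation}
whenever $x$ and $x'$ are each supported on one layer.

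\subsection{Test Voltages}

For a reading $\rho$ of layer $i$, let $x^\rho$ be the $\R^\Sigma$-valued port voltage that equals $e_{\rho(j)}$ at $j\in P_i$ and zero on the other layers. In either network, define
\[
u_i=t(1+S)\,U_S\one_{P_i},\qquad
\beta^\rho=t(1+S)\,U_Sx^\rho,\qquad
y^\rho=t\,\frac{1+S}{S-1}\,(U_1-U_S)x^\rho .
\]
The components of $\beta^\rho$ are nonnegative and sum to $u_i$. The function $y^\rho$ is interior, and
\begin{equation}\label{resolvent}
\cA_1(y^\rho,\psi)=\cC(\beta^\rho,\psi)\quad\text{for all interior }\psi .
\end{equation}

In the code network, put $b=e_{\rho\phi_i}$. By \eqref{internal}, on $Z$ we have
\[
u_i=1,\qquad\beta^\rho=(1+S)(1+S+\eta L)^{-1}b,\qquad y^\rho=(2+\eta L)^{-1}\beta^\rho .
\]
Thus $\|\beta^\rho-b\|_Z=O(1/S)$, and $y^\rho=R\beta^\rho$ on $Z$ under the hypothesis of (ii). The form $\cC$ is $\langle\cdot,\cdot\rangle_Z$. Also, \eqref{YW} gives $\cA_S(u_1,u_2)=-(1+S)$ and
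\[
\cA_S(\beta^\rho)-\cA_S(u_i)=(1+S)\langle b,\eta L(1+S+\eta L)^{-1}b\rangle_Z=O(1).
\]

We now transfer these values to the model by \eqref{loewner} and \eqref{close}. The port voltages $\one_{P_i}$, $x^\rho$ and $Rx^\rho$ have squared Frobenius norm at most $\ell$. Each function above is a combination of at most two terms $tU_sx$, with coefficients at most $1+S$. Summing \eqref{close} over components with the Cauchy--Schwarz inequality, we see that each quantity below changes by $O(S^{-2})$. Hence, in the model,
\begin{gather}
\cC(u_i)=1+O(S^{-2}),\qquad\cC(u_i-u_{i'})=O(S^{-2}),\label{f1}\\
\cC(\beta^\rho,\beta^{\rho'})=1+O(1/S)\quad\text{under the hypothesis of (i)},\label{f2}\\
\cC(y^\rho-R\beta^\rho)=O(S^{-2})\quad\text{under the hypothesis of (ii)},\label{f3}\\
-\cA_S(u_1,u_2)=S+O(1),\label{f4}\\
\cA_S(\beta^\rho)-\cA_S(u_i)=O(1).\label{f5}
\end{gather}
From here on, all matrices, forms and functions belong to the model.

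\subsection{The Measure}

Put $w=\min(u_1,u_2)$ and $w_i=\min(w,u_i)$, so that $w_1=w$. These functions are nonnegative and interior. They are superharmonic, meaning that $(G+SC)w_i\ge0$ on $\widehat V$. This follows at each node by comparing $w_i$ with a function that attains the minimum there.

The functions $u_1-w$ and $u_2-w$ are nonnegative with disjoint supports, so $\cA_S(u_1-w,u_2-w)\le0$. Since $\cA_S(u_1,w)=\cA_S(u_2,w)=0$, this gives $\cA_S(w)\le-\cA_S(u_1,u_2)$. Superharmonicity gives $\cA_S(w_i)\le\cA_S(w_i,w)$. By Cauchy--Schwarz and \eqref{f4},
\[
\cA_S(w_i)\le\cA_S(w)\le S+O(1).
\]
Next, $u_i-w_i=\max(0,u_i-u_1,u_i-u_2)$. Comparing differences across each capacitor gives $\cC(u_i-w_i)\le\cC(u_i-u_1)+\cC(u_i-u_2)$. With \eqref{f1} and $\cG=\cA_S-S\cC$, we obtain
\begin{equation}\label{wi}
\cC(u_i-w_i)=O(S^{-2}),\qquad\cC(w_i)=1+O(1/S),\qquad\cG(w_i)=O(1).
\end{equation}
Let $\cE=\cA_S/S=\cC+\cG/S$. By \eqref{f1} and \eqref{wi},
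\begin{equation}\label{ww}
\cE(w)=1+O(1/S),\qquad\cE(w-w_i)=O(1/S).
\end{equation}

We use the ground state representation (see, e.g., \cite{FS}). For a scalar function $\psi\ge0$ and a vector function $f$, put
\[
\cD_\psi(f)=\sum_{\{v,v'\}}(g_{vv'}+Sc_{vv'})\,\psi(v)\psi(v')\,|f(v)-f(v')|^2 .
\]
Expanding the contribution of each branch shows that
\begin{equation}\label{ground}
\cA_S(\psi f)=\cD_\psi(f)+\cA_S(\psi,\psi|f|^2).
\end{equation}

Define $\mu(v)=((G+SC)w)(v)/(Sw(v))\ge0$ where $w(v)>0$, and $\mu(v)=0$ elsewhere. On interior functions, let
\[
\langle\psi,\psi'\rangle_\mu=\sum_v\mu(v)\,\psi(v)\cdot\psi'(v),\qquad
\cN(\psi)=\cE(\psi)-\|\psi\|_\mu^2 .
\]
By \eqref{ground}, $\cN(wf)=\cD_w(f)/S$. By superharmonicity, no branch joins an internal node with $w=0$ to one with $w>0$. Splitting an interior function between these two sets of nodes gives $\cN\ge0$. Thus, for interior $\psi$,
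\begin{equation}\label{hardy}
0\le\cN(\psi)\le\cE(\psi),\qquad\|\psi\|_\mu^2\le\cE(\psi)\le\cA_1(\psi).
\end{equation}
Since $\cN\ge0$ and $\cN(w)=0$, \eqref{ww} gives $\cN(w_i)=\cN(w_i-w)=O(1/S)$.

Set $m=\mu w^2$. Its total mass is $\cE(w)=1+O(1/S)$, and we normalize it at the end.

\subsection{Fractional Labels}

Let $f^i=\beta^{\mathrm{id}}/u_i$, where $\mathrm{id}$ is the identity reading of layer $i$. Its values are probability vectors on $P_i$; where $u_i=0$, choose any probability vector. For a reading $\rho$ of layer $i$, let $f^\rho$ be the image of $f^i$ under $\rho$. Then $\beta^\rho=u_if^\rho$ and $|f^\rho|\le1$.

The function $u_i|f^\rho|^2$ agrees with $u_i$ on the ports, so $\cA_S(u_i,u_i|f^\rho|^2)=\cA_S(u_i)$. Hence \eqref{f5} and \eqref{ground} give
\begin{equation}\label{angular}
\cD_{u_i}(f^\rho)=O(1).
\end{equation}
For scalars $\alpha,\alpha'\ge0$ and vectors $f,f'$ of length at most one, we have
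\[
|\alpha f-\alpha'f'|^2\le2(\alpha-\alpha')^2+2\alpha\alpha'|f-f'|^2 .
\]
Indeed, if $\alpha'\le\alpha$, write $\alpha f-\alpha'f'=(\alpha-\alpha')f+\alpha'(f-f')$.

Put $g^\rho=w_if^\rho$. Apply this inequality on every branch, taking for the scalar factor $w_i$, then $u_i-w_i$, and then $w_i/w$ (set to zero where $w=0$). Since $0\le w_i\le u_i$, \eqref{wi} and \eqref{angular} give
\begin{equation}\label{g}
\begin{aligned}
\cG(g^\rho)&\le2\cG(w_i)+2\cD_{u_i}(f^\rho)=O(1),\\
\cC(\beta^\rho-g^\rho)&\le2\cC(u_i-w_i)+2\cD_{u_i}(f^\rho)/S=O(1/S),\\
\cN(g^\rho)&\le2\cN(w_i)+2\cD_{u_i}(f^\rho)/S=O(1/S).
\end{aligned}
\end{equation}
By \eqref{f2} with $\rho'=\rho$, both $\cC(\beta^\rho)$ and $\cE(g^\rho)$ are $O(1)$. By \eqref{ww} and \eqref{hardy},
\begin{equation}\label{gw}
\|wf^\rho-g^\rho\|_\mu^2\le\|w-w_i\|_\mu^2=O(1/S).
\end{equation}
For interior $\psi$, we have
\[
\langle g^\rho,\psi\rangle_\mu-\cC(\beta^\rho,\psi)
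=\cC(g^\rho-\beta^\rho,\psi)+\cG(g^\rho,\psi)/S-\cN(g^\rho,\psi).
\]
Apply Cauchy--Schwarz to each of the three nonnegative forms, and use \eqref{g} and \eqref{gw}. This yields
\begin{equation}\label{key}
\bigl|\langle wf^\rho,\psi\rangle_\mu-\cC(\beta^\rho,\psi)\bigr|\le O(S^{-1/2})\,\cE(\psi)^{1/2}.
\end{equation}
In other words, on the test voltages, the capacitors of the model act like grounded capacitors of values $\mu(v)$.

Under the hypothesis of (i), take $\psi=g^{\rho'}$ in \eqref{key}. With \eqref{f2}, \eqref{g} and \eqref{gw}, we get
\begin{equation}\label{agree}
\int f^\rho\cdot f^{\rho'}\,dm=\langle wf^\rho,wf^{\rho'}\rangle_\mu=1+O(S^{-1/2}).
\end{equation}

\subsection{The Operator and Rounding}

On $\supp m$, define $Tf=w^{-1}A_I(1)^{-1}(\mu wf)$. Its entries are nonnegative. The isometry $f\mapsto\mu^{1/2}wf$ turns $T$ into the symmetric matrix $\mu^{1/2}A_I(1)^{-1}\mu^{1/2}$, whose norm is at most one by \eqref{hardy}.

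Assume the hypothesis of (ii), and let $\tilde y$ be the interior function $A_I(1)^{-1}(\mu wf^\rho)$. By \eqref{resolvent}, the left side of \eqref{key} equals $|\cA_1(\tilde y-y^\rho,\psi)|$. Taking $\psi=\tilde y-y^\rho$ gives $\cA_1(\tilde y-y^\rho)=O(1/S)$.

Taking $\psi=y^\rho$ in \eqref{resolvent} gives $\cG(y^\rho)\le\cA_1(y^\rho)\le\cC(\beta^\rho)=O(1)$. With \eqref{f3} and \eqref{g}, it follows that $\cE(y^\rho-Rg^\rho)=O(1/S)$. By \eqref{hardy} and \eqref{gw},
\begin{equation}\label{drift}
\|Tf^\rho-Rf^\rho\|_{L^2(m)}
\le\|\tilde y-y^\rho\|_\mu+\|y^\rho-Rg^\rho\|_\mu+\|g^\rho-wf^\rho\|_\mu=O(S^{-1/2}).
\end{equation}

Now rescale $m$ to total mass one, leaving $T$ unchanged. For large $S$, \eqref{agree} and \eqref{drift} remain valid. Let $\hat\phi_i(v)$ be a port at which $f^i(v)$ is largest. Since $|f^i|^2\le\max_jf^i_j$, every reading $\rho$ of layer $i$ satisfies
\[
|f^\rho-e_{\rho\hat\phi_i}|^2\le\|f^i-e_{\hat\phi_i}\|_1^2
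=4\bigl(1-\max_jf^i_j\bigr)^2\le4\bigl(1-|f^i|^2\bigr).
\]
By \eqref{agree} with $\rho=\rho'=\mathrm{id}$, we obtain $\|f^\rho-e_{\rho\hat\phi_i}\|_{L^2(m)}=O(S^{-1/4})$.

Under the hypothesis of (i), \eqref{agree} also gives $\|f^\rho-f^{\rho'}\|_{L^2(m)}=O(S^{-1/4})$. The probability in (i) is therefore $O(S^{-1/2})$. By \eqref{drift}, and since $T$ and $R$ are contractions, the norm in (ii) is $O(S^{-1/4})$. Choosing $S$ large in terms of $\theta$ proves the theorem.\hfill$\square$

\section{Proof of the Node Count}\label{app:count}

We prove Lemma~\ref{lem:count}. Here $\theta=\eta^4$, and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\eta$.

\subsection{Decoding the Nodes}

For $a\in[n]$, put $\chi_a(\xi,X)=(\xi,\gamma_a^\top X)$. If $a\in\cI_i$, the choice of $\Pi_i$ gives a reading $\rho_{i,a}$ with $\rho_{i,a}\phi_i=\chi_a$. For each $a$, fix $i(a)$ with $a\in\cI_{i(a)}$, and write
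\[
\hat\chi_a(v)=\rho_{i(a),a}\hat\phi_{i(a)}(v)=(\xi_a(v),M_a(v)).
\]
Apply (i) to the readings $\rho_{i,a}$ and to their pointer components. This gives
\[
m\{\rho_{i,a}\hat\phi_i\ne\hat\chi_a\}\le\theta\quad(a\in\cI_i),\qquad
m\{\xi_a\ne\xi_1\}\le\theta .
\]
Let $M(v)$ have the rows $M_a(v)$. Since $\phi_i$ is onto, $M(v)$ passes test $i$ whenever $\rho_{i,a}\hat\phi_i(v)=\hat\chi_a(v)$ for all $a\in\cI_i$. The expected fraction of failed tests is thus at most $q\theta$.

Take $X(v)$ from Lemma~\ref{lem:decode}, and set $\hat z(v)=(\xi_1(v),X(v))\in Z$. Then
\begin{equation}\label{decoded}
\frac1n\sum_am\{\chi_a\hat z\ne\hat\chi_a\}=O(\theta).
\end{equation}

Let $L_a$ be the Laplacian in \eqref{cover} for $\Pi=\gamma_a^\top$. It is symmetric, so $Le_{\chi_a}=L_ae_{\chi_a}$, where $L_a$ acts on values. Thus (ii) applies to $\rho_{i(a),a}$ with $R=(2+\eta L_a)^{-1}$. In operator norm, $2R=I-\eta L_a/2+O(\eta^2)$. Put
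\[
\delta_a=\bigl\|2Te_{\chi_a\hat z}-(I-\tfrac\eta2L_a)e_{\chi_a\hat z}\bigr\|_{L^2(m)} .
\]
By (ii), \eqref{decoded} and $\|T\|\le1$,
\begin{equation}\label{da}
\frac1n\sum_a\delta_a=O(\eta^2+\theta^{1/2})=O(\eta^2).
\end{equation}
Applying (ii) to a constant reading, with $R=1/2$, gives $\int2T\one\,dm\le1+2\theta$.

\subsection{Counting the Decoded Nodes}

Let $\nu$ be the distribution of $\hat z$ under $m$, and define
\[
J(z,z')=\sum_{\hat z(v)=z,\ \hat z(v')=z'}2m(v)T(v,v').
\]
The matrix $J$ is symmetric and nonnegative, with total mass at most $1+2\theta$. Let $Q=I-\eta L/2$. Row $z$ of $Q$ is supported on $N[z]$ and sums to one. For $z'\in N[z]$, put
\[
J_a(z,z')=\sum_{z'':\ \chi_a(z'')=\chi_a(z')}J(z,z'').
\]
This is the integral over $\{\hat z=z\}$ of component $\chi_a(z')$ of $2Te_{\chi_a\hat z}$.

The pointers in $N[z]$ are distinct, so $\chi_a$ is injective on $N[z]$. Component $\chi_a(z')$ of $(I-\eta L_a/2)e_{\chi_a(z)}$ is therefore $Q(z,z')$. By Cauchy--Schwarz,
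\begin{equation}\label{Ja}
\sum_z\sum_{z'\in N[z]}|J_a(z,z')-\nu(z)Q(z,z')|\le\sqrt5\,\delta_a .
\end{equation}

Call a pair $(z,z'')$ \emph{bad} if $z''\notin N[z]$. Let $b$ be the $J$-mass of the bad pairs, and let $b_a$ be the mass of those with $\chi_a(z'')\in\chi_a(N[z])$. Then
\begin{equation}\label{ba}
J_a(z,z')\ge J(z,z'),\qquad\sum_z\sum_{z'\in N[z]}\bigl(J_a(z,z')-J(z,z')\bigr)=b_a\le b .
\end{equation}
For a bad pair, at most one element of $N[z]$ has the pointer of $z''$, and that element has a different matrix $X$. By the distance of the code, $\frac1n\sum_ab_a\le(1-\Delta)b$. With \eqref{da} and \eqref{Ja}, we get
\[
1-O(\eta^2)\le\frac1n\sum_a\sum_z\sum_{z'\in N[z]}J_a(z,z')\le1+2\theta-\Delta b .
\]
Hence $b=O(\eta^2)$. Averaging \eqref{Ja} over $a$ and using \eqref{ba} now gives
\[
\sum_z\sum_{z'\sim z}\bigl|J(z,z')-\tfrac\eta2\nu(z)\bigr|=O(\eta^2).
\]
Since $J$ is symmetric, the sum of $|\nu(z)-\nu(z')|$ over the edges of $Z$ is $O(\eta)$. This sum is at least $\sqrt\nu^{\,\top}L\sqrt\nu$. By Lemma~\ref{lem:gap} and Cauchy--Schwarz,
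\[
\lambda_1\Bigl(1-\frac{|\supp\nu|}{|Z|}\Bigr)
\le\lambda_1\Bigl(1-\frac{\bigl(\sum_z\sqrt{\nu(z)}\bigr)^2}{|Z|}\Bigr)
\le\sqrt\nu^{\,\top}L\sqrt\nu=O(\eta).
\]
Therefore $|\widehat V|\ge|\supp\nu|\ge(1-O(\eta))|Z|$. This is at least $0.99|Z|$ for a small absolute $\eta$.\hfill$\square$

\section{Proof of the Aggregation Error Bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Fix $s\ne0$ with $\operatorname{Re}s\ge0$. Write $A=G+sC$ and $\|\psi\|_s^2=\psi^*(G+|s|C)\psi$. Then
\begin{equation}\label{sector}
|\varphi^*A\psi|\le\|\varphi\|_s\|\psi\|_s,\qquad|\psi^*A\psi|\ge\|\psi\|_s^2/\sqrt2 .
\end{equation}
For a vector $u$ of port currents, the voltage $x_u=A^{-1}Bu$ therefore satisfies
\begin{equation}\label{state}
\|x_u\|_s^2\le\sqrt2\,\|H(s)\|_2\,|u|^2 .
\end{equation}

Suppose that we project onto a subspace with a real basis, and that each $x_u$ is within distance $\sqrt\vartheta\,\|x_u\|_s$ of it. Let $e_u$ be the error of the projected solution. Galerkin orthogonality and \eqref{sector} give $\|e_u\|_s^2\le2\vartheta\|x_u\|_s^2$, which is C\'ea's lemma. Since $A=A^\top$, orthogonality also gives $(u')^\top(H-\widehat H)u=e_{u'}^\top Ae_u$. By \eqref{state},
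\begin{equation}\label{cea}
E(s)\le2\sqrt2\,\vartheta .
\end{equation}

\subsection{Bounded Rates}

Let $|s|\ge\omega_0$, and let $x=x_u$ be a voltage of the original network. Giving every copy $(v,\alpha)$ the voltage $x(v)$ solves the equations of the split network. Thus splitting preserves $H$ and $\|x\|_s$. It also preserves the rates. Merging is the projection onto functions whose internal values depend only on $\alpha$, so it remains to estimate $\vartheta$.

Write $c_v=C_{vv}$ and $\zeta=\Lambda/(\Lambda+s)$. Then
\[
|\zeta|^2\le1-K^{-2},\qquad|\zeta|^{2D}\le1/k,\qquad
\sum_{h\ge1}|\zeta|^{2h}\le\Lambda^2/|s|^2 .
\]
Let $v_0,v_1,\dots$ be the walk, and let $\tau$ be its stopping time. Kirchhoff's law at $v\in V$ reads $x(v)=\zeta\,\mathbb E_vx(v_1)$. Hence $\zeta^{\min(h,\tau)}x(v_{\min(h,\tau)})$ is a bounded martingale. Its limit is $\Xi=\zeta^\tau x(v_\tau)$, taken to be zero if $\tau=\infty$, and $\mathbb E_v\Xi=x(v)$.

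The walk on $V$ is reversible with respect to the weights $c_v$. Therefore, for $F\ge0$ and $h\ge0$,
\begin{equation}\label{rev}
\sum_{v\in V}c_v\,\mathbb E_v[F(v_h);\tau>h]\le\sum_{v\in V}c_vF(v).
\end{equation}
Take $F(v)=\mathbb E_v|x(v_1)-x(v)|^2$, for which $\sum_vc_vF(v)\le2\cG(x)/\Lambda$. The martingale increment at step $h+1$ has second moment at most $|\zeta|^{2h+2}\,\mathbb E_v[F(v_h);\tau>h]$. Summing these moments gives
\begin{equation}\label{second}
\sum_{v\in V}c_v\,\mathbb E_v|\Xi|^2\le\cC(x)+\frac{2\Lambda}{|s|^2}\cG(x)\le\frac{2K}{|s|}\|x\|_s^2 .
\end{equation}

Let $\hat x$ equal $x$ on the ports. On a copy with list $\alpha$, let it be $k^{-1}\sum\zeta^\tau x(j)$, summed over the entries $(\tau,j)$ of $\alpha$ that are not blank. Separating variance and bias, we have
\[
\sum_\alpha\pi_v(\alpha)|\hat x(\alpha)-x(v)|^2\le\frac1k\,\mathbb E_v|\Xi|^2+\mathbb E_v[|\Xi|^2;\tau>D].
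\]
By the Markov property and \eqref{rev}, the $c_v$-weighted sum of the last term is at most $|\zeta|^{2D}\le1/k$ times the left side of \eqref{second}.

The function $\hat x-x$ vanishes on the ports. The conductance matrix of the split network is at most twice its diagonal. Hence
\[
\|\hat x-x\|_s^2\le(2\Lambda+|s|)\sum_{v,\alpha}c_v\pi_v(\alpha)|\hat x(\alpha)-x(v)|^2\le\frac{8K^2}{k}\|x\|_s^2 .
\]
By \eqref{cea}, $E(s)\le16\sqrt2K^2/k\le\eps$. This proves (a).

\subsection{Arbitrary Rates}

Put $\Lambda=4\omega_1/\eps$. For each internal node $v$ with $c_v>0$, move its capacitor to a new node, joined to $v$ by the conductance $\Lambda c_v$. The old internal nodes now have no capacitors, and we eliminate them exactly. This keeps the conductances nonnegative and does not increase diagonal entries. The result is a grounded network with rates at most $\Lambda$. Let $H'$ be its transfer function.

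Eliminating the new nodes instead shows that $H'=B^\top(A+M)^{-1}B$, where $M$ is diagonal, with entries $-c_vs^2/(\Lambda+s)$ on $V$ and zero on $P$. For $s\in\cB$,
\[
|\varphi^*M\psi|\le(\eps/4)\|\varphi\|_s\|\psi\|_s,
\]
so $|\psi^*(A+M)\psi|\ge\|\psi\|_s^2/2$. Let $x'_u=(A+M)^{-1}Bu$. From $(A+M)(x_u-x'_u)=Mx_u$, we get $\|x'_u\|_s\le(1+\eps/2)\|x_u\|_s$. Since $(u')^\top(H-H')u=x_{u'}^\top Mx'_u$, \eqref{state} gives
\[
\|H-H'\|_2\le\sqrt2\,\frac\eps4\Bigl(1+\frac\eps2\Bigr)\|H\|_2\le\frac\eps2\|H\|_2 .
\]
Apply (a) to the new network with tolerance $\eps/4$. The total error is at most $\eps/2+(\eps/4)(1+\eps/2)\le\eps$. Here $K=1+4\omega_1/(\omega_0\eps)$, so $k$ and $D$ are $O(\eps^{-3})$, with constants that depend only on $\omega_1/\omega_0$. Thus $(pD+1)^k\le(p/\eps)^{c_1/\eps^3}$, which proves (b).\hfill$\square$

\end{document}
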